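# A Short Proof of the Optimality Conditions for Fisher-Information Privacy with Constrained Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server answers a possibly nonlinear query with bounded additive noise whose density may depend on the database. Farokhi and Sandberg characterized the densities that minimize the weighted trace of the Fisher information by a linear partial differential equation. A short, elementary proof of this characterization is given. The difference between the costs of two policies is written as a quadratic form. Necessity then follows from mixing two densities, and sufficiency from completing a square. The original statement needs corrections, most importantly an extra boundary condition, as counterexamples show. The corrected statement is proved in both directions, and its multiplier is found explicitly.

## 1 Introduction

Aggregate statistics can expose the individual records from which they are computed. Adding noise limits this exposure, but applications such as smart metering only tolerate noise from a prescribed bounded set [2]. Since the Cramér–Rao bound ties an adversary's estimation error to the Fisher information, it is natural to ask which admissible noise makes that information smallest.

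The main theorem of Farokhi and Sandberg [1, Theorem 2] answers this question for nonlinear queries and database-dependent noise. It says that the optimal densities are the squares of the non-vanishing solutions of a linear boundary value problem, and that all these solutions have the same cost. Their proof uses convexity of the cost, an infinite-dimensional duality theorem and the Euler–Lagrange theorem. These yield a nonlinear equation for the density, which a substitution then makes linear.

This paper replaces that route with two pointwise inequalities. The proof quotes nothing beyond the basic convergence theorems for integrals.

The theorem cannot be proved exactly as printed. Its differential operator contains slips, a condition at the boundary of the set of databases is missing, and an optimal density may vanish on a null set. The version proved here repairs these points (Remark 1). It keeps the scope of the original: all dimensions, nonlinear queries, general weights, database-dependent noise, and both families of constraints.

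For a single density that does not depend on the database, minimizing Fisher information is a classical problem [3, 4]. Its link with Schrödinger ground states is developed in [5] and applied to privacy in [6, 7]. Those results have one normalization constraint, whereas the present problem has one for every database.

The tools used here are also known. Perturbation by mixtures appears in [3, 5], and inequality (8) below is the convexity inequality for gradients [8, Theorem 7.8]. Testing an equation with $\phi^2/u$ is the device of Jacobi and Picone that underlies the Allegretto–Piepenbrink theorem [9]. The closest argument is that of Ignat, Nguyen, Slastikov and Zarnescu [10]. They use this device to show that Ginzburg–Landau critical points and harmonic maps with a positive component are minimizers under Dirichlet data. The contribution here is to obtain both directions of the privacy theorem, with its correct boundary conditions, from these tools.

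Section 2 sets up the problem. Section 3 contains the theorem and examples, Section 4 compares the two proofs, and Section 5 concludes. The proofs are in the appendices.

## 2 Background and Problem Formulation

The database $x$ lies in $\mathcal X\subseteq\mathbb R^n$. This set is left unspecified in [1]. Here it is the closure of an open set, for instance a box, an orthant or $\mathbb R^n$. The query $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $F$. The response is
$$y=f(x)+w,$$
where $w$ has density $\gamma(\cdot|x)$ on a set $\mathcal W(x)$. Either (i) $\mathcal W(x)$ is a fixed set, or (ii) $\mathcal W(x)=\mathcal Y-f(x)$ for a fixed set $\mathcal Y$. The problem below is posed in [1] for bounded sets, so $\mathcal W(x)$ is taken to be compact.

**Assumption 1.** The policy $\gamma$ is twice continuously differentiable in $(w,x)$ and vanishes for $w\in\partial\mathcal W(x)$. For each $x$ in the support of the weight $p$ below, it is positive for almost every $w\in\mathcal W(x)$.

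Such policies are called *admissible*. They form the set $\overline\Gamma$ of [1]. Let $\mathcal I(x)$ be the Fisher information matrix of $y$ about $x$. For a weight $p\ge0$ with $\int_{\mathcal X}p=1$, the cost is
$$\mathcal J(\gamma)=\int_{\mathcal X}\operatorname{Tr}(\mathcal I(x))\,p(x)\,\mathrm dx .$$
Some admissible policy is assumed to have finite cost, since otherwise there is nothing to optimize.

**Problem 1** ([1, Problem 2]). Minimize $\mathcal J$ over $\overline\Gamma$.

Define
$$\Omega=\{(w,x):x\in\mathcal X,\ w\in\operatorname{int}\mathcal W(x)\},\qquad \langle g\rangle(x)=\int_{\operatorname{int}\mathcal W(x)}g(w,x)\,\mathrm dw .$$
The gradient in $x$ *at a fixed response* $y$ is
$$\nabla=\frac{\partial}{\partial x}-F(x)^\top\frac{\partial}{\partial w}.$$
Write $u=\sqrt\gamma$, and set $\nabla u=0$ where $u=0$. The score of the response is $\nabla\log\gamma=2\nabla u/u$, so
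$$\operatorname{Tr}(\mathcal I)=4\langle|\nabla u|^2\rangle,\qquad \mathcal J(u^2)=4\int_\Omega p\,|\nabla u|^2. \tag{1}$$

A *test function* is a $C^2$ function whose support is a compact subset of $\Omega$. It vanishes near $\partial\mathcal W(x)$ but need not vanish for $x\in\partial\mathcal X$. For $\mu:\mathcal X\to\mathbb R$, let
$$B(\phi,\psi)=\int_\Omega p\,\big(\nabla\phi\cdot\nabla\psi-\mu\,\phi\psi\big).$$
With $\nu$ the outer normal of $\mathcal X$, consider
$$\begin{cases}\nabla\cdot(p\nabla u)+p\,\mu(x)\,u=0, & (w,x)\in\Omega,\\ p\,\nu^\top\nabla u=0, & x\in\partial\mathcal X .\end{cases} \tag{2}$$
As usual, $u$ is a *weak solution* of (2) if $p\mu$ and $p\nabla u$ are locally integrable and $B(u,\psi)=0$ for every test function $\psi$. This definition needs no smoothness of $p$ or of any boundary.

## 3 Privacy-Preserving Policy

**Theorem 1.** *An admissible policy $\gamma^*$ solves Problem 1 if and only if $u=\sqrt{\gamma^*}$ is a weak solution of (2) for some $\mu:\mathcal X\to\mathbb R$. In that case*
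$$\mu(x)=\tfrac14\operatorname{Tr}(\mathcal I(x))\quad\text{for almost every $x$ with } p(x)>0. \tag{3}$$
*All such solutions have the same cost, namely $4\int_{\mathcal X}p\mu$.*

**Proof:** See Appendix B. ∎

The idea is as follows. Let $\mu$ be given by (3). Every policy $v^2$ has $\langle v^2\rangle=1$, so for policies of finite cost,
$$\mathcal J(v^2)-\mathcal J(u^2)=4B(v,v).$$
The proof shows that optimality and equation (2) are each equivalent to nonnegativity of this quadratic form.

The pointwise statement, in the notation of [1], follows once the derivatives in it exist.

**Corollary 1.** *Let $f\in C^2$ and $p\in C^1$, and let $\partial\mathcal X$ be locally Lipschitz or empty. Consider the following system, whose first two lines are imposed on $\Omega$ where $p>0$:*
$$\begin{cases}
\operatorname{Tr}\!\left(\begin{bmatrix}FF^\top&-F\\-F^\top&I\end{bmatrix}D^2u\right)+L\begin{bmatrix}\partial u/\partial w\\ \partial u/\partial x\end{bmatrix}+\mu(x)u=0,\\[2mm]
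\nu^\top(\partial u/\partial x-F^\top\partial u/\partial w)=0, & \text{a.e. } x\in\partial\mathcal X,\\
u=0, & w\in\partial\mathcal W,\\
u\ne0, & w\in\operatorname{int}\mathcal W,\\
\int_{\mathcal W}u^2\,\mathrm dw=1.
\end{cases} \tag{4}$$
*Here $\Delta f$ denotes the componentwise Laplacian, and*
$$L=\begin{bmatrix}-\dfrac1p\dfrac{\partial p}{\partial x}^{\!\top}F^\top-(\Delta f)^\top&\quad\dfrac1p\dfrac{\partial p}{\partial x}^{\!\top}\end{bmatrix}.$$
*If $u$ satisfies (4) and $u^2\in C^2$, then $u^2$ solves Problem 1, so all such $u$ have the same cost. Conversely, the square root of any solution of Problem 1 satisfies the third and fifth lines of (4), and it satisfies the first two wherever it is nonzero, which is almost everywhere.*

**Proof:** See Appendix C. ∎

**Remark 1 (Corrections).** Corollary 1 differs from the printed Theorem 2 of [1] in three respects.

1. The terms linear in $f$ have the opposite sign, because $w=y-f(x)$. Also, $L$ multiplies the derivatives of $u$ rather than those of $\gamma$, and the term written $\mathbf 1^\top D^2f$ in [1] is $(\Delta f)^\top$.
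2. The second line of (4) is added. It is void when $\mathcal X=\mathbb R^n$ or $p=0$ on $\partial\mathcal X$.
3. A minimizer need only be nonzero almost everywhere.

The first two examples show that the printed conditions are neither necessary nor sufficient. In all three examples, $n=m=1$ and $f(x)=x$.

**Example 1 (Signs and Zeros).** Let $\mathcal X=[0,1]$ and $p=1$, and constrain the response to $\mathcal Y=[-1,1]$. Put $u=g(x+w)$, with $g(y)$ a normalized multiple of $|y|(1-y^2)$. The policy $u^2$ is admissible and has zero cost, so it is optimal. It vanishes at the interior point $y=0$. The equation printed in [1] would require $4g''+\mu(x)g=0$, which fails because $g''/g=-6/(1-y^2)$. ◇

**Example 2 (The Boundary Condition).** Let $\mathcal X=[0,1]$, $p=1$ and $\mathcal W=[0,\pi]$. The function $u=\sqrt{2/\pi}\,\sin w$ has cost $4$. It satisfies every condition printed in [1], with either choice of signs. Now take
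$$v=\sqrt{2/\pi}\,\big(\cos(x/3)\sin w+\sin(x/3)\sin 2w\big).$$
Since $2\tan(1/3)<1$, this function is positive in $\Omega$, and $v^2$ is admissible. Direct integration gives
$$\langle|\nabla v|^2\rangle=1+3\sin^2(x/3)+\frac19-\frac{16}{9\pi},\qquad \mathcal J(v^2)\le4\Big(\frac{11}9-\frac{16}{9\pi}\Big)<2.63 .$$
So $u^2$, which is the policy of [1, Corollary 1], is not optimal once the noise may depend on $x$. ◇

**Remark 2 (Existence).** As in [1, Remark 2], the theorem reduces existence of a minimizer to solvability of the equation. Existence can fail. Suppose Example 2 had a minimizer $u^2$. For almost every $y\in(0,1)$, the function $z_y(x)=u(y-x,x)$ would solve $z''+\mu z=0$ on $[0,y)$ with $z'(0)=0$. Since $\mu$ is integrable, $z_y$ would be a nonzero multiple of the unique such solution $z$ with $z(0)=1$. But $z_y(y)=0$, so the continuous function $z$ would vanish almost everywhere, a contradiction.

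**Example 3 (An Explicit Minimizer).** Let $\mathcal X=\mathbb R$ and $\mathcal W=[0,\pi]$. For a smooth positive probability density $g$, set
$$p(x)=\frac2\pi\int_0^\pi g(x+w)\sin^2w\,\mathrm dw,\qquad \gamma^*(w|x)=\frac{2\,g(x+w)\sin^2w}{\pi\,p(x)} .$$
This imitates the backward test channel of rate–distortion theory. At fixed $y$, the root $u$ is a constant multiple of $\sin(y-x)/\sqrt{p(x)}$. Hence (2) holds with $\mu=1+(\sqrt p)''/\sqrt p$, and $\gamma^*$ is optimal for the weight $p$. ◇

## 4 Discussion

The proof in [1] introduces the multiplier through the duality theory of [11]. Here the multiplier is written down in (3), so no existence theorem for it is needed.

That proof also derives a nonlinear second-order Euler–Lagrange equation for $\gamma$ and then transforms it. Here the linear equation appears directly, as the statement that a nonnegative quadratic form is stationary where it vanishes. No second derivative is computed until (2) is expanded into (4).

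Finally, [1] passes from stationarity to optimality by a convexity result whose proof is deferred to [2]. That passage also requires the boundary terms to vanish, which fails in Example 2. Here it is replaced by one completed square, and the boundary terms are accounted for by the choice of test functions.

## 5 Conclusions and Future Work

The corrected optimality conditions of Farokhi and Sandberg follow from the nonnegativity of one quadratic form. The multiplier in these conditions is a quarter of the trace of the Fisher information at the given database. In view of Remark 2 and Example 3, a natural next question is which weights admit a minimizer.

## A Two Routine Facts

Let $\gamma=u^2$ be admissible, with $u\ge0$.

**The score has mean zero.** Wherever $p>0$,
$$2\langle u\nabla u\rangle=\langle\nabla\gamma\rangle=0. \tag{5}$$
In family (ii), differentiate $\int_{\mathcal Y}\gamma(y-f(x)|x)\,\mathrm dy=1$. In family (i), differentiating $\langle\gamma\rangle=1$ gives $\langle\partial\gamma/\partial x\rangle=0$. Also $\langle\partial\gamma/\partial w\rangle=0$, because every line meets $\operatorname{int}\mathcal W$ in segments at whose ends $\gamma$ vanishes.

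**Truncation.** Choose smooth functions $T_k$ on $[0,\infty)$, each zero near $0$, with $0\le T_k'\uparrow1$ on $(0,\infty)$. Choose a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ equal to $1$ near the origin. Since $u$ is continuous and vanishes on $\partial\mathcal W(x)$, the function $u_k=\chi(x/k)T_k(u)$ is a test function. Pointwise, with $C=\sup|\nabla\chi|$,
$$u_k\to u,\qquad \nabla u_k\to\nabla u,\qquad 0\le u_k\le u,\qquad |\nabla u_k|\le|\nabla u|+Cu. \tag{6}$$
As $\int_\Omega pu^2=1$, these bounds permit dominated convergence whenever $u^2$ has finite cost.

## B Proof of Theorem 1

Both directions pass through the inequality
$$B(\phi,\phi)\ge0\quad\text{for every test function }\phi. \tag{7}$$

**Necessity.** Let $u^2$ be optimal and put $\mu=\langle|\nabla u|^2\rangle$. Then $p\mu$ is integrable and $B(u,u)=0$.

Given a test function $\phi$ and a small $t>0$, define
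$$r(x)=\sqrt{1-t\langle\phi^2\rangle},\qquad \gamma_t=r^2u^2+t\phi^2 .$$
The mixture $\gamma_t$ is admissible, and $|\nabla r|=O(t)$ uniformly. By the Cauchy–Schwarz inequality, wherever $u>0$,
$$|\nabla\sqrt{\gamma_t}|^2=\frac{|ru\,\nabla(ru)+t\phi\nabla\phi|^2}{r^2u^2+t\phi^2}\le|\nabla(ru)|^2+t|\nabla\phi|^2. \tag{8}$$
By (5), $\langle|\nabla(ru)|^2\rangle=r^2\mu+|\nabla r|^2=\mu-t\mu\langle\phi^2\rangle+O(t^2)$. Integrating (8) against $p$ therefore gives
$$0\le\mathcal J(\gamma_t)-\mathcal J(u^2)\le4tB(\phi,\phi)+O(t^2),$$
which proves (7). Apply (7) to $u_k+s\phi$ and let $k\to\infty$, using (6). For every real $s$,
$$0\le B(u+s\phi,u+s\phi)=2sB(u,\phi)+s^2B(\phi,\phi).$$
Hence $B(u,\phi)=0$, so $u$ is a weak solution.

**The multiplier.** Now let $u^2$ be admissible, and let $u\ge0$ be a weak solution for some $\mu$. Test with $\eta(x)T_k(u)$, where $\eta\ge0$ is smooth and compactly supported:
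$$\int_\Omega p\eta\,T_k'(u)|\nabla u|^2+\int_\Omega p\,T_k(u)\nabla u\cdot\nabla\eta=\int_\Omega p\eta\mu\,uT_k(u).$$
As $k\to\infty$, the first integral converges monotonically. The other two converge by domination, since $|T_k(u)\nabla u|\le|\nabla\gamma|$ and $uT_k(u)\le\gamma$. The second tends to zero by (5). Thus $\int_{\mathcal X}p\eta\langle|\nabla u|^2\rangle=\int_{\mathcal X}p\eta\mu$ for all such $\eta$, which is (3). In particular, $p\mu\ge0$, the function $p|\nabla u|^2$ is locally integrable, and $\mathcal J(u^2)=4\int_{\mathcal X}p\mu$.

**Sufficiency.** Keep the same $u$. Fix a test function $\phi$ and $\varepsilon>0$, and put $h=\phi/(u+\varepsilon)$. Test with $\phi^2/(T_k(u)+\varepsilon)$ and let $k\to\infty$. Dominated convergence gives
$$\int_\Omega p\mu\,\phi^2\frac{u}{u+\varepsilon}=\int_\Omega p\,\big(2h\nabla u\cdot\nabla\phi-h^2|\nabla u|^2\big)\le\int_\Omega p\,|\nabla\phi|^2,$$
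where the inequality is $|\nabla\phi-h\nabla u|^2\ge0$. Since $u>0$ almost everywhere on $\{p>0\}$, letting $\varepsilon\downarrow0$ yields (7). (If $u$ has no zeros in $\Omega$, as in [1], one simply tests with $\phi^2/u$.)

Let $v^2$ be any admissible policy of finite cost, with $v\ge0$. Apply (7) to its truncations $v_k$. By $\langle v^2\rangle=1$, Fatou's lemma and (6),
$$\mathcal J(u^2)=4\int_\Omega p\mu\,v^2\le4\int_\Omega p\,|\nabla v|^2=\mathcal J(v^2).$$
So every weak solution is optimal, and therefore all of them have the same cost. ∎

## C Proof of Corollary 1

Where $u>0$, it is $C^2$. Since $F$ does not depend on $w$, integration by parts against a test function $\psi$ supported in $\{u>0\}$ gives
$$B(u,\psi)=-\int_\Omega\psi\,\big[\nabla\cdot(p\nabla u)+p\mu u\big]+\int_{\partial\mathcal X}\big\langle\psi\,p\,\nu^\top\nabla u\big\rangle\,\mathrm dS. \tag{9}$$
Moreover, $\nabla\cdot(p\nabla u)=p\,\nabla\cdot\nabla u+\nabla p\cdot\nabla u$, and
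$$\nabla\cdot\nabla u=\sum_j u_{x_jx_j}-2\sum_{i,j}F_{ij}u_{w_ix_j}+\sum_{i,l}(FF^\top)_{il}u_{w_iw_l}-\sum_i(\Delta f_i)u_{w_i}.$$
Where $p>0$, the bracket in (9) is therefore $p$ times the left side of the first line of (4). At interior zeros of $p$ the bracket vanishes, because $\nabla p=0$ there.

Suppose $u$ satisfies (4). Its sign is locally constant in $\Omega$, so it may be replaced by $|u|$. The equation shows that $p\mu$ is locally bounded, and (9) vanishes for every test function. Theorem 1 now gives optimality and equality of costs.

Conversely, let $u^2$ be optimal. The third and fifth lines of (4) are part of admissibility, and (9) vanishes by Theorem 1. Taking first $\psi$ supported over $\operatorname{int}\mathcal X$, and then general $\psi$, gives the first two lines almost everywhere on the respective parts of $\{pu>0\}$. On that set, the continuous function $-\nabla\cdot(p\nabla u)/(pu)$ equals $\mu(x)$ almost everywhere, so it does not depend on $w$. Taking it as $\mu$ makes the first line hold at every point of the set. ∎
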